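# Backpropagation Convergence at Infinity Via Nonoscillation of Perturbed Gradient Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

Online backpropagation (BP) is shown to produce a limiting network whether or not its weights stay bounded. For smooth networks of any depth, the output at every input has a limit and the gradient of the error tends to zero. The weights either converge to a stationary point or go to infinity in a limiting direction. For $K$ layers, a fixed order of examples and small learning rates proportional to $i^{-\gamma}$, it suffices that $1-1/(2K)<\gamma\le1$. This exponent cannot be lowered in the class of error functions treated. Arbitrary reshuffling and irregular rates are allowed when $\gamma$ is closer to one. The results are deterministic and include momentum, parallel averaging and weight decay.

## 1 INTRODUCTION

Training a feedforward network on $N$ examples means minimizing

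$$f(x)=\sum_{j=1}^N f_j(x),\qquad x\in\mathbb R^n,\tag{1}$$

where $x$ lists the weights and thresholds and $f_j$ is the error on example $j$. Mangasarian and Solodov (1994) analyzed serial and parallel online BP with learning rates $\eta_i$ and momentum rates $\alpha_i$ satisfying

$$\sum\eta_i=\infty,\qquad\sum\eta_i^2<\infty,\qquad\sum\alpha_i\eta_i<\infty.\tag{2}$$

They showed that $f(x^i)$ converges, that $\nabla f(x^i)\to0$, and that accumulation points are stationary. Their argument needs a gradient that is bounded and Lipschitz along the iterates, which they secure by confining the weights to a compact set.

Yet with logistic outputs and targets 0 and 1, the error can tend to zero only if the weights go to infinity. There are then no accumulation points, and the derivatives of $f$ need not stay bounded. One would still like to know that the trained network settles down.

Bertsekas and Tsitsiklis (2000) removed boundedness for globally Lipschitz gradients, with conclusions about $f$ and $\nabla f$. Li, Milzarek and Qiu (2023) and Qiu, Ma and Milzarek (2026) obtained such conclusions under $\sum\eta_i^3<\infty$, and gave conditions for convergence to a single stationary point. They also assume globally Lipschitz gradients. Patel and Berahas (2022) showed that, for general functions with locally Lipschitz gradients, both $f$ and $\nabla f$ can misbehave on a divergent run. Mu and Klabjan (2026) bound the gradient for batch training of deep networks, using learning rates that depend on the size of the weights.

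Limiting directions of divergent weights are known for online training of linear classifiers (Nacson, Srebro & Soudry, 2019) and for gradient flow on homogeneous networks (Ji & Telgarsky, 2020). Do, Jentzen and Kuckuck (2026a) extended the latter to all definable gradient flows. They then proved that such flows do not oscillate (Do, Jentzen & Kuckuck, 2026b); see Ding (2026) for the analytic case. These last theorems concern exact trajectories. They do not apply directly to BP, whose errors decay like a power of time and can be amplified exponentially.

Our main tool, Theorem 3.1, closes this gap. Given an oscillating perturbed trajectory, we replace its perturbation by one of least energy that keeps it oscillating. The new curve and its perturbation together form an *exact* gradient trajectory in a larger space, which contradicts the theorem of Do, Jentzen and Kuckuck.

Section 2 states the consequences for BP, and Section 3 contains the proofs. We know of no earlier theorem that gives limiting outputs or a limiting direction for online BP on general multilayer networks with unbounded weights.

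## 2 CONVERGENCE OF BACKPROPAGATION WITH BOUNDED OR UNBOUNDED WEIGHTS

The following notation is used throughout.

$x^i$ : the weights at the start of epoch $i=0,1,\ldots$

$z^{i,j}$ : the weights before step $j$ of epoch $i$.

$\eta_i\in(0,1)$, $\alpha_i\in[0,1)$ : the learning and momentum rates.

$t_i=1+\eta_0+\cdots+\eta_{i-1}$ : the elapsed training time.

$\langle x\rangle=1+\|x\|$.

*Smooth* means $C^\infty$. *Definable* refers to a fixed o-minimal expansion of the real field containing the exponential function (Wilkie, 1996; van den Dries & Miller, 1996). Functions built from arithmetic operations, $\exp$ and $\log$ are definable, and so are their derivatives.

**Assumption (H).** *The $f_j$ are smooth and definable, $f$ is bounded below, and for some $b\ge0$*

$$\|D^kf_j(x)\|\le C_k\langle x\rangle^{kb}\qquad\text{for all }k\ge1,\ j,\ x.$$

Fix any $d\ge5b+1$. An *observable* is a smooth definable function $\phi:\mathbb R^n\to\mathbb R$ whose derivatives of orders 0 to 4 are $O(\langle x\rangle^d)$. The errors $f_j$, the partial derivatives of $f$, and the coordinates of $x$ and of $x/\sqrt{1+\|x\|^2}$ are observables.

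**Remark 2.1.** Consider a network with $K$ layers of weights. Let the activations be smooth and definable, with bounded derivatives of every positive order, as logistic, tanh and softplus units are. Let the error be a function of the same kind of the net inputs to the last layer. Examples are cross-entropy and squared error after a logistic unit.

By induction on $l$, the chain rule gives the following bounds for the net inputs $u_l$ to layer $l$:

$$u_l=O(\langle x\rangle^l),\qquad D^ku_l=O(\langle x\rangle^{k(l-1)})\quad(k\ge1).$$

So (H) holds with $b=K-1$. The output of any unit at any fixed input, in the training set or not, is an observable. Squared error on linear outputs satisfies (H) with $b=2K-1$. Adding weight decay preserves (H) when $b\ge1$.

The two algorithms are those of Mangasarian and Solodov, run without a stopping test.

**Algorithm 2.1. Serial Online BP with Momentum.** *In epoch $i$, choose a permutation $m$ of $\{1,\ldots,N\}$, put $z^{i,0}=z^{i,1}=x^i$, and compute*

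$$z^{i,j+1}=z^{i,j}-\eta_i\nabla f_{m(j)}(z^{i,j})+\alpha_i(z^{i,j}-z^{i,j-1}),\qquad j=1,\ldots,N.$$

*Set $x^{i+1}=z^{i,N+1}$.*

**Algorithm 2.2. Parallel Online BP with Momentum.** *Divide the examples among $p$ processors. In epoch $i$, each processor starts from $x^i$ and performs one epoch of Algorithm 2.1 on its own examples. Let $x^{i+1}$ be the average of the $p$ results.*

An example given to several processors is counted in (1) once for each. Algorithm 2.1 is the case $p=1$.

**Theorem 2.1.** *There is an absolute constant $M_0$ with the following property. Assume (H), fix $x^0$, and run either algorithm under one of these schedules.*

*(A) The order of examples is the same in every epoch, $\eta_i=c(i+1)^{-\gamma}$ and $\alpha_i=c'(i+1)^{-\beta}$, where $0\le c'<1$, $\gamma\le1$ and*

$$(b+1)(1-\gamma)<\min\{1/2,\ \beta\}.\tag{3}$$

*(B) The orders are arbitrary, $\sum\eta_i=\infty$, and $\max\{\eta_i,\alpha_i\}\le c\,t_i^{-M_0d}$.*

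*If $c>0$ is small enough, then:*

1. *For every observable $\phi$, the sequence $\phi(x^i)$ has a limit in $[-\infty,\infty]$. If the limit is finite, then $\sum_i|\phi(x^{i+1})-\phi(x^i)|<\infty$.*
2. *$f(x^i)$ has a finite limit, and $\nabla f(x^i)\to0$.*
3. *Either $x^i$ converges to a stationary point of $f$, or $\|x^i\|\to\infty$ and $x^i/\|x^i\|$ converges.*

*If a run satisfies $\|x^i\|=O(i^\nu)$ for every $\nu>0$, then in (A) the factor $b+1$ may be dropped from (3), and $c$ need not be small.*

**Remark 2.2.** For the networks of Remark 2.1 with $b=K-1$, condition (3) reads $\gamma>1-1/(2K)$ and $\beta>K(1-\gamma)$. With logistic outputs, the function computed by the network then converges at every input. For one hidden layer of logistic units, logistic outputs and squared error, $c$ need not be small (Remark 3.1). For bounded or logarithmically growing weights, the last sentence of the theorem covers every pair of power laws allowed by (2).

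**Remark 2.3.** Schedule (B) requires no monotonicity. It admits all rates with $\sum\eta_i=\infty$ that are bounded by a small multiple of $(i+1)^{-\gamma}$, where $\gamma\ge1-1/(M_0d+1)$. In particular, small rates of order $1/i$ work at every depth and for every sequence of permutations.

The bound on $\gamma$ in (3) cannot be lowered under (H).

**Proposition 2.1.** *Let $b\ge0$ and $1/2<(b+1)(1-\gamma)<2/3$. There are functions satisfying (H), a starting point and an observable $\phi$ with the following property. For all small $c>0$, Algorithm 2.1 with a fixed order, $\eta_i=c(i+1)^{-\gamma}$ and $\alpha_i=0$ gives a bounded sequence $\phi(x^i)$ that has no limit.*

**Remark 2.4.** This is sharpness for the class (H), not for each individual network. We have not optimized $M_0$, and we do not know whether the full range (3) is valid for arbitrary orders. Theorem 2.1 does not cover every irregular sequence satisfying (2), or nonsmooth activations.

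## 3 MATHEMATICAL APPENDIX: NONOSCILLATION UNDER PERTURBATIONS

We write $\chi$ for a smooth definable function on a Euclidean space that equals 1 on the closed unit ball and 0 outside the ball of radius 2. Gradients of time-dependent functions are taken in the space variables. Estimates are for large $t$ and are uniform in those variables.

**Theorem 3.1. Convergence Along Perturbed Gradient Trajectories.** *For each $\kappa\in(0,1]$ there is a constant $C_\kappa\ge1$ with the following property. Let $q\ge1$, $R>0$ and $0\le\nu\le1$. Let the functions $G(x,t)$, $\phi(x,t)$ and the vector field $h(x,t)$ be smooth and definable. Suppose that on the set $\|x\|\le4Rt^\nu$ their partial derivatives of orders 0 to 4 are $O(t^q)$, and*

$$\|h\|+\|D_xh\|=O(t^{-1-\kappa}).$$

*Let $x(t)$ be a locally Lipschitz curve, defined for large $t$, with $\|x(t)\|\le Rt^\nu$ and*

$$\dot x=-\nabla G(x,t)+h(x,t)+O(t^{-C_\kappa q})\quad\text{almost everywhere.}$$

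*Then $\phi(x(t),t)$ has a limit in $[-\infty,\infty]$. If the limit is finite, this function has finite variation on a half-line.*

Call a curve *nonoscillating* if, for every definable set, it is eventually inside the set or eventually outside it. We use the following case of Theorem 1.3 of Do, Jentzen and Kuckuck (2026b), obtained by taking $p=0$, $z=1$, $v=-1$ and $a\equiv1$ there. It does not assume uniqueness of solutions, which is essential below.

**Theorem 3.2 (Do, Jentzen & Kuckuck).** *Let $F$ be a definable $C^1$ function on an open set $U\subseteq\mathbb R^m$. Let $H$ be a definable, locally Lipschitz field of symmetric positive definite matrices on $\mathbb R^m$. With $Q(y)=I-2yy^\top/\|y\|^2$, suppose that*

$$Q(y)\,H(y/\|y\|^2)\,Q(y)\tag{4}$$

*extends to a locally Lipschitz positive definite field near $y=0$. Then every $C^1$ solution $\Theta:(T,\infty)\to U$ of $\dot\Theta=H(\Theta)^{-1}\operatorname{grad}F(\Theta)$ with $\|\Theta\|\to\infty$ is nonoscillating.*

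Call a function of $(\zeta,t)$ *moderate* if it is locally Lipschitz and both it and its almost everywhere first derivatives are bounded by a power of $t$.

**Lemma 3.1.** *Let $P(\zeta,t)$ be a definable $C^1$ function and $k(\zeta,t)$ a definable vector field, both vanishing for $\|\zeta\|\ge R$. Suppose that $P$, $\partial_tP$, $\zeta\cdot\nabla P$, $k$ and $k\cdot\nabla P$ are moderate, and that $D_\zeta k=O(t^{-2})$. If $\zeta(t)$ is a $C^1$ solution of $\dot\zeta=-\nabla P+k$ on a half-line with $\|\zeta\|\le R$, then $(\zeta(t),t)$ is nonoscillating.*

*Proof.* Let $\mu\ge0$ be an exponent that serves for all five moderate functions, and let $r=\mu+2$. Put

$$P_1=P+\frac r{2t}\chi(\zeta/R)\|\zeta\|^2,\qquad\tilde P(Z,t)=t^{-2r}P_1(t^rZ,t),\qquad\tilde k(Z,t)=t^{-r}k(t^rZ,t).$$

Then $Z=t^{-r}\zeta$ solves $\dot Z=-\nabla\tilde P+\tilde k$. With the right sides evaluated at $\zeta=t^rZ$, we have

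$$D_Z\tilde k=D_\zeta k,\qquad\tilde k\cdot\nabla\tilde P=t^{-2r}k\cdot\nabla P_1,$$

$$\partial_t\tilde P=t^{-2r}\Big(\partial_tP_1+\frac rt(\zeta\cdot\nabla P_1-2P_1)\Big).$$

Hence $\tilde k$, $\partial_t\tilde P$, $\tilde k\cdot\nabla\tilde P$ and their first derivatives are $O(t^{-2})$. They vanish for $\|Z\|\ge2R$. For large $t$ define

$$F=t-\tilde P,\qquad a=\frac{\tilde k}{1-\partial_t\tilde P},\qquad a_0=\frac{1+a\cdot\nabla\tilde P}{1-\partial_t\tilde P},\qquad S=\begin{pmatrix}I&a\\a^\top&a_0\end{pmatrix}.$$

For the full gradient in $\Theta=(Z,t)$, this gives

$$S\operatorname{grad}F=(-\nabla\tilde P+\tilde k,\ 1)=\dot\Theta.$$

Multiply $S-I$ by a smooth definable cutoff that is 0 for $t\le T$ and 1 for $t\ge2T$, with $T$ large. Then $H=S^{-1}$ is positive definite and locally Lipschitz on the whole space, and

$$\|H-I\|+\|DH\|=O(\|\Theta\|^{-2}).$$

We have $Q^2=I$ and $DQ=O(\|y\|^{-1})$, and inversion has derivative $O(\|y\|^{-2})$. So (4) tends to $I$ at $y=0$ and has bounded derivative near that point. Theorem 3.2 applies on $U=\{t>2T\}$. ∎

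*Proof of Theorem 3.1.* Steps 1 to 5 prove that the limit exists. They use derivatives of $\phi$ only up to order 3.

**Step 1: Normalization.** Substitute $x=t^\nu\bar x$. The equation keeps its form, with potential $t^{-2\nu}G(t^\nu\bar x,t)+\nu\|\bar x\|^2/(2t)$ and field $t^{-\nu}h(t^\nu\bar x,t)$. Next use $t^\kappa$ as the time variable. These changes reduce the problem to $\nu=0$ and $\kappa=1$, and do not worsen the exponent of the error.

Replace $\phi$ by $\tanh\phi$, and multiply $G$ and $h$ by $\chi(x/2R)$. Write

$$X=-\nabla G+h,\qquad\mathcal D=\partial_t+X\cdot\nabla.$$

For two distinct levels $\ell_1,\ell_2$, to be chosen, put

$$\omega=\chi(x/2R)(\phi-\ell_1)(\phi-\ell_2).$$

Enlarge $q$ by a factor depending only on $\kappa$. We may then assume that the derivative bounds hold for the new data, and that $X$, $\omega$ and $\mathcal D\omega$ have derivatives $O(t^q)$ up to order 2. Choose $C_\kappa$ so that, with this new $q$,

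$$\dot x-X(x,t)=O(t^{-M}),\qquad M=33q+33.$$

Put $\theta=t^{-q}\omega$. Then $\theta$ and $\mathcal D\theta$ have bounded derivatives of orders 0 to 2, and $\theta=O(t^{-q})$. In particular, every $O(t^q)$ bound is also an $O(1/|\theta|)$ bound.

**Step 2: Removing the perturbation near two levels.** Suppose that $\phi(x(t),t)$ has no limit. For a real $\ell$ let

$$E_\ell=\{t:|\phi(x(t),t)-\ell|<t^{-q-2}\}.$$

By Fubini's theorem, $\int_{\mathbb R}\int_{E_\ell}t^q\,dt\,d\ell\le\int_1^\infty2t^{-2}\,dt<\infty$. We can therefore choose $\ell_1\ne\ell_2$ strictly between the lower and upper limits of $\phi(x(t),t)$ so that $E=E_{\ell_1}\cup E_{\ell_2}$ satisfies $\int_Et^q\,dt<\infty$.

Let $L(t)=Ct^q$ exceed the Lipschitz constant of $X(\cdot,t)$ by at least 1. Starting on the curve $x$, solve

$$\dot{\tilde x}=X(\tilde x,t)-\mathbf 1_{\{t\notin E\}}L(t)(\tilde x-x(t)).$$

The distance $\rho=\|\tilde x-x\|$ satisfies $\dot\rho\le-\rho+L\mathbf 1_E\,\rho+O(t^{-M})$ almost everywhere. Since $L\mathbf 1_E$ is integrable, Gronwall's inequality gives $\rho=O(t^{-M})$. Hence

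$$\phi(\tilde x,t)-\phi(x,t)=o(t^{-q-2}).$$

It follows that $|\theta(\tilde x,t)|\ge t^{-2q-2}/C$ for large $t\notin E$. Thus, on a half-line,

$$\dot{\tilde x}=X(\tilde x,t)+\theta(\tilde x,t)^{16}\,\tilde v,\qquad\tilde v=O(t^{q-M+32q+32})=O(1/t),$$

with $\tilde v=0$ on $E$. In particular, $\tilde v\in L^2$. There are also times $s_1<s_2<\cdots\to\infty$ at which $\phi(\tilde x,t)$ equals $\ell_1$ and $\ell_2$ alternately.

**Step 3: A perturbation of least energy.** On each interval $[s_j,s_{j+1}]$, minimize $\int\|v\|^2$ over the solutions of

$$\dot y=X(y,t)+\theta(y,t)^{16}\,v\tag{5}$$

that agree with $\tilde x$ at both ends. The pair $(\tilde x,\tilde v)$ is feasible. A minimizing sequence has a subsequence along which $v$ converges weakly in $L^2$ and $y$ converges uniformly. The integral form of (5) passes to the limit, so a minimizer exists.

Join these minimizers. Then $v\in L^2(s_1,\infty)$, and $\phi(y,t)$ takes both values $\ell_1,\ell_2$ at arbitrarily large times. Also $\|y\|\le4R$, since $X$ and $\theta$ vanish outside that ball.

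An interval on which $\theta(y(t),t)\ne0$ contains no $s_j$. On such an interval, $y$ minimizes $\frac12\int\theta^{-32}\|\dot y-X\|^2$ under small, compactly supported variations. The Euler–Lagrange equation is

$$\frac d{dt}(\theta^{-16}v)=-(D_yX)^\top\theta^{-16}v-16\,\theta^{-1}\|v\|^2\nabla\theta.$$

Its right side is locally integrable, so $v$ is continuous there and the equation holds classically. Using

$$\frac d{dt}\theta(y,t)=\mathcal D\theta+\theta^{16}\,\nabla\theta\cdot v,\tag{6}$$

we obtain

$$\dot v=-(D_yX)^\top v+16\frac{\mathcal D\theta}\theta\,v+16\,\theta^{15}\big[(\nabla\theta\cdot v)v-\|v\|^2\nabla\theta\big].\tag{7}$$

**Step 4: A pointwise bound.** The bracket in (7) is orthogonal to $v$. Therefore

$$\Big|\frac d{dt}\|v\|^2\Big|\le\frac{C\|v\|^2}{|\theta|}.\tag{8}$$

Suppose that $|\theta|=\theta_0>0$ at time $t_0$, and consider $[t_0,t_0+\delta\theta_0]$. As long as $|\theta|\le2\theta_0$, equation (6) bounds the change in $\theta$ on this interval by

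$$C\delta\theta_0+C\theta_0^{16}(\delta\theta_0)^{1/2}\|v\|_{L^2}.$$

This is less than $\theta_0/2$ for a small $\delta$ independent of $t_0$. So $\theta_0/2\le|\theta|\le2\theta_0$ on the whole interval, and (8) gives $\|v\|\ge\|v(t_0)\|/C$ there. Integrating yields $\theta_0\|v(t_0)\|^2\le C$.

Define $w=\theta^8v$ where $\theta\ne0$, and $w=0$ elsewhere. Since $\theta\to0$, for all large $t$ we have

$$\|w\|\le C|\theta|^{15/2}\le\theta^4.\tag{9}$$

Thus $w$ is continuous, and $y$ is a $C^1$ solution of $\dot y=X+\theta^8w$. Where $\theta=0$, (9) shows that $\dot w$ exists and is zero. Elsewhere, (6) and (7) give $\dot w=Aw+B$, where

$$A=\nabla^2G+24\frac{\mathcal D\theta}\theta I,\qquad B=-(D_yh)^\top w+\theta^7\big[24(\nabla\theta\cdot w)w-16\|w\|^2\nabla\theta\big].$$

The matrix $A$ is symmetric.

**Step 5: An exact gradient system.** Regard $\zeta=(y,w)$ and $t$ as independent variables. Where $\theta\ne0$, put

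$$W=-\tfrac12\chi(w/\theta^4)\,w^\top Aw,\qquad k_1=\chi(w/\theta^4)\,\theta^8w+\nabla_yW,\qquad k_2=\chi(w/\theta^4)\,B.$$

Set all three equal to zero where $\theta=0$. They are definable and vanish unless $\|w\|\le2\theta^4$.

The derivatives of $A$ of order $j\le2$ are $O(|\theta|^{-1-j})$. Each $(y,t)$-derivative of $\chi(w/\theta^4)$ costs a factor $O(|\theta|^{-1})$, and each $w$-derivative costs $O(\theta^{-4})$. Hence

$$D^j_{(y,t)}D^l_wW=O(|\theta|^{7-j-4l}),\qquad j+l\le2.\tag{10}$$

In particular, $W$ is $C^1$ everywhere, with zero derivative where $\theta=0$. Together with $D_yh=O(t^{-2})$ and $\theta=O(1/t)$, the same count gives the following estimates where $\theta\ne0$.

- The functions $k_1$, $\nabla_yW$ and $\partial_tW$ are $O(\theta^6)$, with first derivatives $O(\theta^2)=O(t^{-2})$.
- We have $k_2=O(\theta^4)$, $D_wk_2=O(t^{-2})$ and $D_{(y,t)}k_2=O(|\theta|^3)$.
- The products $w\cdot\nabla_wW$ and $k_2\cdot\nabla_wW$ are $O(|\theta|^7)$, with first derivatives $O(|\theta|^3)$. Here the one unbounded term, $D_w^2W=O(1/|\theta|)$, is multiplied by $O(\theta^4)$.

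A continuous function that vanishes on a closed set and has bounded derivative off that set is locally Lipschitz. So all the listed functions are moderate, and their derivative bounds hold almost everywhere. Consequently

$$P=\chi(w)G+W,\qquad k=\big(\chi(w)h+k_1,\ k_2\big)$$

satisfy the hypotheses of Lemma 3.1, with a larger $R$.

By (9), the cutoffs in $w$ equal 1 and have zero derivative along our curve wherever $\theta\ne0$. Step 4 therefore shows that $\zeta=(y,w)$ solves $\dot\zeta=-\nabla P+k$ at every large time, including the times when $\theta=0$. The right side is continuous, so $\zeta$ is $C^1$.

By Lemma 3.1, $(\zeta(t),t)$ is nonoscillating. But it enters and leaves the definable set $\{\phi(y,t)=\ell_1\}$ infinitely often. This contradiction proves that the limit exists.

**Step 6: Finite variation.** Return to the original data, and define $\mathcal D$ from them. The derivatives of $t^2\mathcal D\phi$ up to order 3 are $O(t^{4q})$. After multiplying $C_\kappa$ by 4, Steps 1 to 5 show that $t^2\mathcal D\phi$ also has a limit along the curve. Thus $\mathcal D\phi$ is either $O(t^{-2})$ or eventually of one sign. Moreover,

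$$\frac d{dt}\phi(x(t),t)=\mathcal D\phi+O(t^{-2}).$$

If $\phi$ has a finite limit, this derivative is absolutely integrable in both cases. ∎

To apply Theorem 3.1 we need to bound the growth of the weights. The next lemma uses the standard combination of a descent estimate with the Cauchy–Schwarz inequality. Put $\hat\eta_i=\eta_it_i^b$.

**Lemma 3.2.** *Assume (H) and fix $x^0$. If $\varepsilon=\sum_i\hat\eta_i(\hat\eta_i+\alpha_i)^2$ is small enough, then for all orders of the examples*

$$\|x^i\|=O(\sqrt{t_i}),\qquad\sum_i\eta_i\|\nabla f(x^i)\|^2<\infty,\qquad f(x^i)\le f(x^0)+C\varepsilon.$$

*Proof.* Consider one epoch. Let $\Gamma\ge1$, and suppose that $D^kf_j=O(\Gamma^k)$ for $k=1,2$ on the unit ball about $x^i$. Suppose also that $\eta_i\Gamma^2$ is small. By induction on $j$, every step has length $O(\eta_i\Gamma)$, and the epoch stays in that ball.

Evaluating a gradient at $x^i$ instead of $z^{i,j}$ changes a step by $O(\eta_i^2\Gamma^3)$. Each momentum term is $O(\alpha_i\eta_i\Gamma)$. Hence

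$$x^{i+1}=x^i-\frac{\eta_i}p\big(\nabla f(x^i)+e^i\big),\qquad\|e^i\|\le C\Gamma(\eta_i\Gamma^2+\alpha_i).\tag{11}$$

Since $\|\nabla^2f\|\le p/\eta_i$ on the ball, Taylor's formula gives

$$f(x^{i+1})\le f(x^i)-\frac{\eta_i}{2p}\|\nabla f(x^i)\|^2+\frac{\eta_i}{2p}\|e^i\|^2.\tag{12}$$

Let $E_0=2p(f(x^0)-\inf f)+1$ and $R=\|x^0\|+\sqrt{E_0}+1$. Suppose that $\|x^l\|\le R\sqrt{t_l}$ for all $l\le i$. Since $\hat\eta_l\le\varepsilon^{1/3}$, estimates (11) and (12) hold for these epochs with $\Gamma=t_l^{b/2}$ and constants independent of $i$. For small $\varepsilon$ they yield

$$\sum_{l\le i}\eta_l\|e^l\|^2\le C\varepsilon\le1,\qquad\sum_{l\le i}\eta_l\|\nabla f(x^l)\|^2\le E_0.$$

By (11) and Cauchy–Schwarz,

$$\|x^{i+1}\|\le\|x^0\|+(\sqrt{E_0}+1)\sqrt{t_{i+1}}\le R\sqrt{t_{i+1}}.$$

Induction and (12) finish the proof. ∎

*Proof of Theorem 2.1.* Take $M_0=C_1+1$, where $C_1$ is the constant of Theorem 3.1 for $\kappa=1$. Under (A), condition (3) gives $\varepsilon=O(c)$. Under (B), $\varepsilon\le4c^2\sum\eta_it_i^{-2}\le8c^2$. So Lemma 3.2 applies for small $c$.

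**Assertion 1 under (B).** Interpolate linearly, with $x(t_i)=x^i$. By (11) and the bound on $\nabla^2f$,

$$\dot x=-\nabla f(x)/p+O(t^{3b/2-M_0d}).$$

The error is $O(t^{-C_1d})$. Apply Theorem 3.1 with $G=f/p$, $h=0$, $\nu=1/2$, $\kappa=1$ and $q=d$.

**Assertion 1 under (A).** The error in (11) is now too large for Theorem 3.1, so we move most of it into $h$. We use an interpolating vector field, an idea of Gelfreich and Vieiro (2018).

Take $s=i+1$ as time, and put $\eta(s)=cs^{-\gamma}$ and $\alpha(s)=c's^{-\beta}$. Choose $\nu$ slightly larger than $(1-\gamma)/2$, so that $\|x^i\|=O(s^\nu)$. Put $\Gamma=s^{b\nu}$ and $\epsilon=\eta\Gamma^2$. By (3), for some $\kappa\in(0,1]$,

$$\epsilon(\epsilon+\alpha)=O(s^{-1-\kappa}),\qquad1/s=O(\epsilon).\tag{13}$$

Because the order is fixed, there is one smooth definable map $\mathcal T$ with $\mathcal T(x^i,s)=(x^{i+1},s+1)$ for all $i$. It performs an epoch with rates $\eta(s),\alpha(s)$ and adds 1 to $s$. Write $\Delta\psi=\psi\circ\mathcal T-\psi$, and for $m\ge1$ define

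$$V_m=\sum_{l=1}^m\frac{(-1)^{l-1}}l\,\Delta^l\mathrm{id}.$$

This vector field is definable and its last component is 1. Define $h_m$ by

$$V_m=\big(-\eta(s)\nabla f/p+h_m,\ 1\big).$$

The construction of $V_m$ commutes with affine changes of coordinates. Near a point $(x_0,s_0)$ with $\|x_0\|=O(s_0^\nu)$, use the coordinates

$$\big(\Gamma(s_0)(x-x_0),\ s/s_0-1\big).$$

By (H), the derivatives of the $f_j$ of each positive order are uniformly bounded in these coordinates, and the learning rate becomes $\eta(s)\Gamma(s_0)^2$. Induction over the steps of an epoch gives $\mathcal T=\mathrm{id}+\epsilon g$, where $\epsilon=\epsilon(s_0)$ and $g$ is uniformly bounded in every $C^l$ norm on a fixed ball. It also shows that the space component of $\mathcal T-\mathrm{id}$ differs from the full gradient step by $O(\epsilon(\epsilon+\alpha))$ in every $C^l$ norm.

Each application of $\Delta$ gains a factor $\epsilon$ at the cost of one derivative. So $\Delta^l\mathrm{id}=O(\epsilon^l)$, with all derivatives, on a smaller ball. In the original coordinates, therefore,

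$$\|h_m\|+\|D_xh_m\|=O(s^{-1-\kappa}),$$

and the derivatives of $h_m$ up to order 4 are $O(\Gamma^3)=O(s^d)$. These exponents do not depend on $m$.

The time-one map of $V_m$ differs from $\mathcal T$ by $O(\epsilon^{m+1})$. To see this, keep $g$ fixed and treat $\epsilon$ as a variable. On formal power series in $\epsilon$ with smooth coefficients, $I+\Delta$ is an algebra automorphism congruent to $I$ modulo $\epsilon$. Its logarithm is therefore a derivation, that is, a formal vector field with time-one map $\mathcal T$. The field $V_m$ agrees with it through order $m$, so the two time-one maps agree through that order. The Taylor remainder is controlled by finitely many derivatives of $g$, and is thus uniform.

Now follow the flow of $V_m$ from $(x^i,i+1)$ for unit time, adding a correction linear in $s$ so as to end at $x^{i+1}$. This produces a curve through all late iterates, with $\|x(s)\|=O(s^\nu)$ and

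$$\frac{dx}{ds}=-\frac{\eta(s)}p\nabla f(x)+h_m(x,s)+O(\epsilon^{m+1}).$$

By (13), $\epsilon=O(s^{-1/2})$. Choose $m\ge2C_\kappa d$, and apply Theorem 3.1 with $G=\eta(s)f/p$ and $q=d$.

**Assertions 2 and 3.** The sequence $f(x^i)$ is bounded, so its limit is finite. Each partial derivative of $f$ has a limit along the iterates. That limit is zero, because $\sum\eta_i\|\nabla f(x^i)\|^2<\infty$ and $\sum\eta_i=\infty$.

Each coordinate of $x^i$ also has a limit. If all these limits are finite, $x^i$ converges to a stationary point. Otherwise $\|x^i\|\to\infty$, and the convergence of $x^i/\sqrt{1+\|x^i\|^2}$ gives the limiting direction.

**Slowly growing weights.** Suppose that $\|x^i\|=O(i^\nu)$ for every $\nu>0$, and that $1-\gamma<\min\{1/2,\beta\}$. Then (13) holds for small $\nu$. For any $c$, estimates (11) and (12) hold for large $i$ with $\Gamma=(i+1)^{b\nu}$, and $\sum\eta_i\|e^i\|^2<\infty$. So $f(x^i)$ is bounded and $\sum\eta_i\|\nabla f(x^i)\|^2<\infty$. The rest of the proof is unchanged. ∎

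**Remark 3.1.** Smallness of $c$ was used only through Lemma 3.2. Consider one hidden layer of logistic units, logistic outputs and squared error, and let $y$ list the output weights and thresholds. Both $\nabla_yf_j$ and $y\cdot\nabla_yf_j$ are bounded, the latter because $u\sigma'(u)$ is bounded for the logistic function $\sigma$.

Each step thus moves $y$ by $O(\eta_i)$, so that $\|y\|=O(t_i)$. Each step then increases $\|y\|^2$ by $O(\eta_i+\alpha_i\eta_it_i)=O(\eta_i)$, and averaging preserves this bound. Hence $\|y^i\|^2=O(t_i)$.

Since $D^kf_j=O(\langle y\rangle^k)$, estimates (11) and (12) hold for all large $i$ with $\Gamma=\sqrt{t_i}$. Summing from that point gives $\|x^i\|=O(\sqrt{t_i})$, bounded $f(x^i)$ and $\sum\eta_i\|\nabla f(x^i)\|^2<\infty$. So Theorem 2.1 holds for this network with $b=1$ and no smallness condition.

*Proof of Proposition 2.1.* Write $x=(r,u)\in\mathbb R\times\mathbb R^2$. Let $\lambda(r)$ be smooth, definable and nondecreasing, equal to 1 for $r\le1$ and to $r$ for $r\ge2$. Put $U=\lambda(r)^bu$ and

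$$S_1=-S_3=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad S_2=-S_4=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

Let $g\ge0$ be smooth, definable and radial, equal to 0 on the unit circle and to 1 outside the annulus $1/2<\|U\|<3/2$. For a small $a\in(0,1/2)$ take, in this order,

$$f_j=\tfrac12\chi(U/2)\,U^\top S_jU\quad(j=1,\ldots,4),\qquad f_5=g(U),\qquad f_6=\lambda(r)^{-a}.$$

These functions satisfy (H), and $f=g(U)+\lambda(r)^{-a}$. Start with $r^0=4$ and $\|U^0\|=1$.

Because $(b+1)(1-\gamma)<2/3$, we have $\sum\hat\eta_i^3=O(c^3)$ and $\hat\eta_i=O(i^{-1/3})$. For small $c$, Lemma 3.2 gives $r^i=O(\sqrt{t_i})$ and $f(x^i)<3^{-a}$. Hence $r^i>3$ and $1/2<\|U^i\|<3/2$, and $r>2$ throughout each epoch.

Let $Z=r^2-b\|u\|^2$. For $j\le5$ and $r>2$ we have $\nabla Z\cdot\nabla f_j=0$. The first five steps of an epoch therefore change $Z$ by

$$O(\eta_i^2t_i^b)=o(\eta_it_i^{-a/2}).$$

The sixth step increases $Z$ by at least $2a\eta_ir^{-a}\ge\eta_it_i^{-a/2}/C$. Summing gives $(r^i)^2\ge t_i^{1-a/2}/C$ for large $i$.

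Put $\epsilon_i=\eta_i(r^i)^{2b}$, which tends to zero. Since $(b+1)(1-\gamma)>1/2$, the lower bound on $r^i$ gives $\sum\epsilon_i^2=\infty$ if $a$ is small enough.

For large $i$ we have $\|U\|<2$ throughout the epoch, and the first four steps change $r$ by $O(\eta_i/r^i)$. Step $j\le4$ thus multiplies $u$ by $I-(\epsilon_i+o(\epsilon_i^2))S_j$. The product of these four matrices is

$$I+2\epsilon_i^2\begin{pmatrix}-1&-1\\1&-1\end{pmatrix}+o(\epsilon_i^2).$$

The last two steps preserve the direction of $u$. So the argument of $U^i$ increases by $(2+o(1))\epsilon_i^2$ in each epoch, and $U^i$ winds around the annulus forever. Its first coordinate is an observable that is bounded along the run and has no limit. ∎
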